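\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sort}{\operatorname{sort}}
\newcommand{\kpl}{\kappa_{\mathrm{PL}}}
\newcommand{\kpoly}{\kappa_{\mathrm{poly}}}

\title{On the Arity of Injective Piecewise Linear Janossy Pooling\\ over Permutation Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janossy pooling sums a function of $k$ entries over all permutations of $n$ inputs. Reshef and Dym showed that when this function is continuous and piecewise linear, injectivity requires $k=n$. We ask which arity $k$ is required when the sum runs over an arbitrary permutation group $G$, such as the shifts in a convolutional network. We prove that arity $2\lceil\log_2|G|\rceil+2$ always suffices for injectivity and bi-Lipschitzness, whatever the size of the input. For every order $2^t\geq2$ some group attains this bound, which is exactly twice the worst case for polynomial pooling. For shifts, the answer depends on the boundary. With zero padding the optimal arity is three. With circular padding it exceeds the number of distinct prime factors of $n$, although polynomial pooling never needs more than six. If discontinuous piecewise linear functions are allowed, the number of distinct prime factors is the optimal arity up to a constant factor.
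\end{abstract}

\section{Introduction}

Many learning problems come with a group of permutations that do not change the label: the points of a cloud can be reordered, a periodic signal can be shifted, and the nodes of a graph can be renamed. A standard way to respect such a symmetry is to evaluate a function of a few entries and sum it over the group. For reorderings this is $k$-ary Janossy pooling \cite{murphy},
\begin{equation}\label{eq:janossy}
F(x)=\sum_{\pi\in S_n}f(x_{\pi(1)},\dots,x_{\pi(k)}),
\end{equation}
whose case $k=1$ is the deep sets model \cite{zaheer}. For cyclic shifts it is a convolutional network with global average pooling, where each output channel has the form
\begin{equation}\label{eq:cnn}
F(x)=\sum_{g\in\ZZ_n}f(x_{g+a_1},\dots,x_{g+a_k}).
\end{equation}

One would like $F$ to determine its input up to the symmetry, and to do so in a bi-Lipschitz way. Differentiable invariants of a nontrivial finite group are never bi-Lipschitz \cite{cim}, which directs attention to \emph{continuous piecewise linear (CPwL)} functions such as ReLU networks. Injective CPwL invariants are bi-Lipschitz under mild conditions \cite{sverdlov,tsoukanis}, and every finite group has such invariants, given by max filters \cite{cimp} or sorted coorbits \cite{bt}. These constructions correlate the whole input with templates and then maximize or sort over the group.

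For sums of local CPwL functions, the known results on unrestricted inputs are negative. Amir et al.\ \cite{amir} proved that \eqref{eq:janossy} is not injective when $k=1<n$, and Reshef and Dym \cite{rd} extended this to all $k<n$. Later lower bounds for Janossy pooling \cite{syed} concern the output dimension, and the group is again $S_n$.

Other groups have been studied in combinatorics, where one reconstructs an object from the number of occurrences of each small pattern. Patterns of size about $\log_2|G|$ suffice for any group $G$ \cite{muller,ackr}, and patterns of size six suffice for cyclic shifts \cite{pebody}. Polynomial pooling inherits these bounds by interpolation. CPwL pooling need not: for $S_n$, patterns of size one suffice, while the CPwL arity is $n$. This leads to the following question, which we have not found in the literature.

\medskip
\noindent\textbf{Main Question:} Given a permutation group $G$, how many entries must a CPwL function read for pooling over $G$ to be injective?

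\paragraph{Main Results}
Our first result determines the worst case in terms of the order of the group. Every $G$ admits a bi-Lipschitz CPwL pooling of arity $2\lceil\log_2|G|\rceil+2$, and for every $t\geq1$ there is a group of order $2^t$ for which no smaller arity is injective. In particular, ReLU networks of the form \eqref{eq:cnn} can be bi-Lipschitz with $k=O(\log n)$.

Our second result is an arithmetic obstruction. Piecewise linear pooling over $\ZZ_n$ is not injective unless $k>\omega(n)$, the number of distinct prime factors of $n$. Thus no fixed arity works for all lengths, and the bound $O(\log n)$ is optimal up to a factor $O(\log\log n)$ for infinitely many $n$. Without the continuity requirement we show that the optimal arity is $\Theta(\omega(n))$, and we find its order for every finite abelian group acting on itself. With continuity, a gap remains for cyclic groups.

Our third result is that this obstruction disappears under zero padding. In every spatial dimension, arity three is then sufficient for bi-Lipschitzness, and in general it is necessary. Table~\ref{tab:summary} collects the bounds.

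\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Symmetry & Polynomial pooling & CPwL pooling\\
\midrule
All permutations & $1$ & $n$ \ \cite{rd}\\
Worst group of order $2^t$ & $t+1$ & $2t+2$\\
Cyclic shifts of length $n$ & at most $6$ & from $\omega(n)+1$ to $2\lceil\log_2n\rceil+2$\\
Shifts with zero padding & $3$ & $3$\\
\bottomrule
\end{tabular}
\caption{\it The least arity of an injective pooling. The middle column follows from classical results and arguments \cite{zaheer,ackr,pebody,yellott}. The last three entries of the right column are our contribution.}
\label{tab:summary}
\end{table}

\paragraph{Paper Structure}
Section~\ref{sec:problem} gives the definitions. Section~\ref{sec:general} treats general groups, Section~\ref{sec:cyclic} cyclic shifts, and Section~\ref{sec:zero} zero padding. Section~\ref{sec:future} describes what remains open. Three auxiliary proofs are in the appendix.

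\section{Problem Statement}\label{sec:problem}

Let $G$ be a group of permutations of $[n]=\{1,\dots,n\}$. An input $x\in(\RR^d)^n$ has \emph{entries} $x_1,\dots,x_n\in\RR^d$, and $x\circ g$ denotes the input with entries $x_{g(1)},\dots,x_{g(n)}$. A \emph{$k$-ary Janossy pooling over $G$} is a function
\begin{equation}\label{eq:pooling}
F(x)=\sum_{g\in G}\sum_{j=1}^{J}f_j(x\circ g),\qquad f_j:(\RR^d)^n\to\RR^m,
\end{equation}
where each $f_j$ depends on at most $k$ entries. The numbers $J$ and $m$ are arbitrary, so concatenations and linear images of $k$-ary poolings are $k$-ary poolings. When $G=S_n$, all choices of $k$ entries are equivalent and \eqref{eq:pooling} reduces to \eqref{eq:janossy}.

The norm $\|\cdot\|$ is the $\ell_\infty$ norm, and the distance between orbits is
\[
d_G(x,y)=\min_{g\in G}\|x-y\circ g\|.
\]
We call $F$ \emph{injective} if $F(x)=F(y)$ implies $d_G(x,y)=0$. We call it \emph{bi-Lipschitz} if there are $c,C>0$ with $c\,d_G(x,y)\leq\|F(x)-F(y)\|\leq C\,d_G(x,y)$ for all $x,y$.

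Finitely many affine hyperplanes divide a Euclidean space into \emph{faces}, each obtained by prescribing for every hyperplane whether a point lies on it, above it or below it. A function is \emph{piecewise linear (PL)} if it is affine on every face of some such arrangement. It is CPwL if it is also continuous; this agrees with the definition in \cite{rd}.

Finally, $\kappa(G)$ is the least $k$ for which some pooling \eqref{eq:pooling} with CPwL functions $f_j$ is injective. We define $\kpl(G)$ and $\kpoly(G)$ in the same way with PL functions and with polynomials. Clearly $\kpl(G)\leq\kappa(G)$. We will see that these numbers do not depend on $d$.

\section{Injectivity of Janossy pooling for general groups}\label{sec:general}

\begin{theorem}[Logarithmic arity suffices]\label{thm:main}
For every permutation group $G\leq S_n$ and every $d\geq1$, there is a CPwL Janossy pooling $F:(\RR^d)^n\to\RR^{2nd}$ over $G$, of arity $2\lceil\log_2|G|\rceil+2$, which is bi-Lipschitz.
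\end{theorem}

For intuition, let $d=1$ and let $G$ have order two, with its nontrivial element exchanging $x_{2i-1}$ and $x_{2i}$ for all $i$ at once. The sums $x_{2i-1}+x_{2i}$ are invariant, and the differences $q_i=x_{2i-1}-x_{2i}$ change sign together. The numbers $|q_i+q_j|$, including those with $i=j$, determine $q$ up to sign. So four entries suffice for any $n$.

For a general group, we want to single out one term of the sum \eqref{eq:pooling} by comparing entries. Each comparison reads two entries and can halve the number of candidates. We use this principle in the following standard form, which goes back to work on reconstruction and null designs \cite{muller,fp,ackr}. A proof is in the appendix.

\begin{lemma}\label{lem:halving}
Let $\mathcal V$ be a family of fewer than $2^{L+1}$ subsets of a finite set. Every real function on $\mathcal V$ is a linear combination of the functions $V\mapsto\one[E\subseteq V]$ with $|E|\leq L$.
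\end{lemma}

The difficulty is that comparisons are discontinuous. A CPwL function can use the sign of one difference to switch another on or off only if the first is not much smaller than the second. We must therefore keep track of which comparisons are available at which scale.

Let $d=1$ and $L=\lceil\log_2|G|\rceil$. For an ordered pair $e=(a,b)$ of indices, write $D_e(x)=x_a-x_b$ and $ge=(g(a),g(b))$. For a set $E$ of at most $L$ pairs and a positive integer $K$, define
\begin{equation}\label{eq:features}
\begin{aligned}
f_{e,E,K}(x)&=\relu\Big(\min\big(\{D_e(x)\}\cup\{KD_{e'}(x)-D_e(x):e'\in E\}\big)\Big),\\
F_{e,E,K}(x)&=\sum_{g\in G}f_{e,E,K}(x\circ g).
\end{aligned}
\end{equation}
These are CPwL poolings of arity $2L+2$. We will study them along sequences $z=(z^\nu)_{\nu\geq1}$ in $\RR^n$. We usually omit the index $\nu$, and all limits are taken as $\nu\to\infty$.

\begin{definition}
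A sequence $z$ is \emph{settled} if every $D_e(z)$ has a limit in $[-\infty,\infty]$ and, whenever this limit is positive, every ratio $D_{e'}(z)/D_e(z)$ also has a limit in $[-\infty,\infty]$. Its set of \emph{positive pairs}, and the \emph{view} from a positive pair $e$, are
\[
P(z)=\{e:\lim D_e(z)>0\},\qquad V_e(z)=\{e':\lim D_{e'}(z)/D_e(z)>0\}.
\]
For $e\notin P(z)$ we put $V_e(z)=\emptyset$.
\end{definition}

Every sequence has a settled subsequence. If $z$ is settled, then so is $z\circ g$, and
\begin{equation}\label{eq:equivariance}
P(z\circ g)=g^{-1}P(z),\qquad V_e(z\circ g)=g^{-1}V_{ge}(z).
\end{equation}

\begin{lemma}\label{lem:views}
Let $z$ be settled and let $e,e'\in P(z)$.
\begin{enumerate}
\item[(a)] We have $e\in V_e(z)\subseteq P(z)$. If $D_e(z)$ is bounded, then $V_e(z)=P(z)$.
\item[(b)] If $e'\in V_e(z)$, then $V_{e'}(z)\subseteq V_e(z)$. Otherwise $V_e(z)\subsetneq V_{e'}(z)$.
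\item[(c)] Write $a\sim b$ if neither $(a,b)$ nor $(b,a)$ lies in $V_e(z)$. If a permutation $g$ satisfies $gV_e(z)=V_e(z)$, then $g(a)\sim a$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the first statement of (b) follow by multiplying positive limits. If $e'\notin V_e(z)$, then $D_e(z)/D_{e'}(z)\to\infty$, so $e\in V_{e'}(z)$. Hence $V_e(z)\subseteq V_{e'}(z)$, and $e'$ shows that the inclusion is strict.

For (c), the relation $\lim(z_a-z_b)/D_e(z)\geq0$ is a total preorder on $[n]$. Its strict part is $V_e(z)$ and its equivalence relation is $\sim$. Thus $g$ permutes the equivalence classes and preserves their linear order, so it fixes each class.
\end{proof}

The next proposition says that the functions \eqref{eq:features} can isolate the terms with a given view.

\begin{proposition}\label{prop:isolate}
Let $x,y$ be settled sequences such that $F_{e,E,K}(x)-F_{e,E,K}(y)\to0$ for all the functions \eqref{eq:features}. Fix $e$, and suppose that the sets $V_e(x\circ g)$ and $V_e(y\circ g)$, $g\in G$, take fewer than $2|G|$ distinct nonempty values. Then for each such value $V$,
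\begin{equation}\label{eq:isolate}
\sum_{g:\,V_e(x\circ g)=V}D_e(x\circ g)\;-\sum_{g:\,V_e(y\circ g)=V}D_e(y\circ g)\;\longrightarrow\;0.
\end{equation}
\end{proposition}

\begin{proof}
Let $z$ range over the sequences $x\circ g$ and $y\circ g$. Choose $K$ so that $K\lim D_{e'}(z)/D_e(z)>2$ for all these $z$ and all $e'\in V_e(z)$. We claim that
\begin{equation}\label{eq:gate}
f_{e,E,K}(z)=D_e(z)\,\one[e\in P(z),\ E\subseteq V_e(z)]+o(1).
\end{equation}
If $e\notin P(z)$, then $0\leq f_{e,E,K}(z)\leq\relu(D_e(z))\to0$. If $e\in P(z)$ and $E\subseteq V_e(z)$, the minimum in \eqref{eq:features} is eventually $D_e(z)>0$. If $e\in P(z)$ and some $e'\in E$ is outside $V_e(z)$, then $KD_{e'}(z)-D_e(z)$ is eventually negative. This proves \eqref{eq:gate}.

Since $2|G|\leq2^{L+1}$, Lemma~\ref{lem:halving} gives coefficients $c_E$, $|E|\leq L$, with $\sum_Ec_E\one[E\subseteq V']=\one[V'=V]$ for every nonempty view $V'$ that occurs. By \eqref{eq:gate}, the left side of \eqref{eq:isolate} equals $\sum_Ec_E\big(F_{e,E,K}(x)-F_{e,E,K}(y)\big)+o(1)$.
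\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with $d=1$ and an unrestricted output dimension. Let $F_1,F_2,\dots$ enumerate the functions \eqref{eq:features} together with the linear invariant $\sum_gx_{g(1)}$. Each is invariant, Lipschitz and positively homogeneous. We claim that $(F_1,\dots,F_\nu)$ is bi-Lipschitz for some $\nu$.

Suppose not. For every $\nu$, choose a pair that violates the lower Lipschitz bound with constant $1/\nu$. After rescaling the pair and moving one member within its orbit, we obtain sequences $x,y$ with
\begin{equation}\label{eq:bad}
d_G(x,y)=\|x-y\|=1,\qquad F_i(x)-F_i(y)\to0\quad\text{for every }i.
\end{equation}
We pass to a subsequence on which both are settled.

\medskip
\noindent\textbf{Step 1: matching the positive pairs.}
Suppose that $P(x)\neq P(y)$. By symmetry we may assume $|P(x)|\geq|P(y)|$, so there is a pair $e\in P(x)\setminus P(y)$. Since $|D_e(x)-D_e(y)|\leq2$, the sequence $D_e(x)$ is bounded, and hence $V_e(x)=P(x)$. Since $V_e(y)=\emptyset$, Proposition~\ref{prop:isolate} applies to $e$.

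Take $V=P(x)$ in \eqref{eq:isolate}. The first sum is nonempty and all its terms have positive limits, so the second sum cannot be empty. Thus for some $g$,
\[
P(x)=V_e(y\circ g)\subseteq P(y\circ g).
\]
As $|P(y\circ g)|=|P(y)|\leq|P(x)|$, the sequence $y'=y\circ g$ satisfies $P(y')=P(x)$.

We check that $y'$ is still close to $x$. The relation $(a,b)\notin P(x)$ is a total preorder. We can therefore list the indices as $a_1,\dots,a_n$ so that $\lim(z_{a_i}-z_{a_j})\leq0$ whenever $i<j$, both for $z=x$ and for $z=y'$. The vector $(z_{a_j})_j$ is then within $o(1)$ of the nondecreasing vector $(\max_{i\leq j}z_{a_i})_j$. Sorting is $1$-Lipschitz in $\ell_\infty$, so $(z_{a_j})_j=\sort(z)+o(1)$. Consequently
\[
1=d_G(x,y)\leq\|x-y'\|\leq\|\sort(x)-\sort(y)\|+o(1)\leq1+o(1).
\]

Replacing $y$ by $y'$ does not change any $F_i(y)$. After passing to a further subsequence, we may thus assume in all cases that
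\[
P(x)=P(y)=:P,\qquad x-y\to u,\qquad\|u\|=1.
\]

\medskip
\noindent\textbf{Step 2: the limit $u$ vanishes.}
For $e\in P$, the sequences $D_e(x)$ and $D_e(y)$ have positive limits and a bounded difference, so their ratio has a finite positive limit. It follows that $V_e(x)=V_e(y)$ for all $e$; we denote this set by $V_e$. By \eqref{eq:equivariance}, also $V_e(x\circ g)=V_e(y\circ g)$ for all $g$. Hence Proposition~\ref{prop:isolate} applies to every $e\in P$, and gives
\begin{equation}\label{eq:linear}
\sum_{g\in H_e}D_e(u\circ g)=0,\qquad\text{where }H_e=\{g\in G:V_{ge}=gV_e\}.
\end{equation}

If neither $(a,b)$ nor $(b,a)$ is in $P$, then $x_a-x_b\to0$ and $y_a-y_b\to0$, so $u_a=u_b$. Thus, if $u$ is not a constant vector, there are pairs $e\in P$ with $D_e(u)\neq0$. Choose one for which $|V_e|$ is largest, and let $\sim$ be the relation of Lemma~\ref{lem:views}(c) for this pair.

We claim that $a\sim b$ implies $u_a=u_b$. By the preceding paragraph and symmetry, we may assume that $e'=(a,b)\in P$. Since $e'\notin V_e$, Lemma~\ref{lem:views}(b) gives $|V_{e'}|>|V_e|$, and so $D_{e'}(u)=0$ by the choice of $e$.

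Now let $g\in H_e$. The views $V_{ge}$ and $V_e$ have the same size, and they are nested by Lemma~\ref{lem:views}(b). Hence $gV_e=V_{ge}=V_e$. Lemma~\ref{lem:views}(c) and the claim give $u\circ g=u$. So \eqref{eq:linear} reads $|H_e|\,D_e(u)=0$, which is impossible because $H_e$ contains the identity.

Therefore $u$ is constant. The linear invariant gives $\sum_gu_{g(1)}=0$, so $u=0$. This contradicts $\|u\|=1$ and completes the case $d=1$.

\medskip
\noindent\textbf{When $d>1$.}
We use projections, as in \cite{bhs}. Choose $(d-1)|G|+1$ vectors $\theta_i\in\RR^d$, any $d$ of which are linearly independent, and let $\theta_i\cdot x\in\RR^n$ denote the entrywise inner product. Given $x,y$, pick for each $i$ a group element attaining $d_G(\theta_i\cdot x,\theta_i\cdot y)$. Some element is picked at least $d$ times, and therefore
\begin{equation}\label{eq:projections}
d_G(x,y)\leq C\max_id_G(\theta_i\cdot x,\theta_i\cdot y),
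\end{equation}
with $C$ depending only on the $\theta_i$. Applying the scalar pooling to every $\theta_i\cdot x$ and concatenating gives a bi-Lipschitz pooling $F$ of the same arity.

\medskip
\noindent\textbf{The output dimension.}
At each point $F$ agrees with one of finitely many linear maps. All differences $F(x)-F(y)$ therefore lie in a finite union of subspaces of dimension at most $2nd$. A generic linear map to $\RR^{2nd}$ is injective, and hence bounded below, on each of them. Composing $F$ with such a map finishes the proof.
\end{proof}

Inequality \eqref{eq:projections} also carries injectivity from $d=1$ to every $d$ for PL and polynomial poolings. Conversely, restricting the entries to a line carries it back. So $\kappa$, $\kpl$ and $\kpoly$ do not depend on $d$, and we take $d=1$ in all remaining proofs.

\subsection{The bound is sharp}

\begin{theorem}\label{thm:sharp}
For every $t\geq1$, with maxima taken over all permutation groups of order $2^t$,
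\[
\max_{|G|=2^t}\kappa(G)=2t+2,\qquad\max_{|G|=2^t}\kpoly(G)=t+1.
\]
\end{theorem}

\begin{proof}
Let $r=t+1\geq2$ and $n=2r$. Let $G$ consist of the products of an even number of the transpositions $(2i-1\;\,2i)$, so that $|G|=2^t$. We use coordinates $(p,q)\in\RR^r\times\RR^r$ given by $x_{2i-1}=p_i+q_i$ and $x_{2i}=p_i-q_i$. The group fixes $p$ and changes an even number of signs in $q$. For $\epsilon>0$, the points $(p,\epsilon\sigma)$ with $\sigma\in\{\pm1\}^r$ form two orbits, distinguished by $\sigma_1\cdots\sigma_r$. A pooling takes the same value on these orbits if each of its functions $f=f_j$ satisfies
\begin{equation}\label{eq:alternating}
\sum_{\sigma\in\{\pm1\}^r}\sigma_1\cdots\sigma_r\,f(p,\epsilon\sigma)=0.
\end{equation}

Consider a CPwL pooling of arity $2r-1$, and one hyperplane arrangement that serves all the $f_j$. Choose $p^*$ so that every hyperplane of the arrangement through $(p^*,0)$ contains the subspace $\{q=0\}$. Near $(p^*,0)$, each full-dimensional closed cell is then the product of $\RR^r$ with a cone in the variable $q$. All these products contain $\{q=0\}$, so by continuity the affine pieces of $f=f_j$ have a common slope $A$ in $p$. Thus $f(p,q)=Ap+h(q)$ near $(p^*,0)$, for some function $h$.

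The function $f$ ignores some entry, say one in the $i$-th pair. We can change that entry to make $q_i$ zero. Writing $\delta_i$ for the $i$-th unit vector, we get for small $q$
\[
f(p^*,q)=f(p^*\pm q_i\delta_i,\,q-q_i\delta_i)=Ap^*\pm q_iA\delta_i+h(q-q_i\delta_i),
\]
where the sign depends only on which entry is ignored. Since $r\geq2$, each of the three terms is independent of some coordinate of $q$. Hence \eqref{eq:alternating} holds at $p^*$ for small $\epsilon$. This proves $\kappa(G)\geq2r=2t+2$, and Theorem~\ref{thm:main} gives the matching upper bound.

The polynomial statement is the classical argument. A function of fewer than $r$ entries ignores a whole pair and so satisfies \eqref{eq:alternating}. Thus $\kpoly(G)\geq t+1$. Conversely, let $G$ be any group of order $2^t$, and pool all monomials that involve at most $t+1$ entries, each with exponent less than $2n$. Given $x,y$, encode each vector $z$ in their orbits by the set $\{(a,z_a):a\in[n]\}$. There are at most $2^{t+1}$ such sets. By Lemma~\ref{lem:halving}, the function $\one[z=x]$ is on these orbits a linear combination of products of at most $t+1$ tests $\one[z_a=c]$, at distinct positions $a$. Each test is interpolated by a polynomial of degree less than $2n$. So if the pooled monomials agree at $x$ and $y$, then $\sum_g\one[y\circ g=x]=\sum_g\one[x\circ g=x]>0$.
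\end{proof}

\subsection{Two examples}\label{sec:examples}

A primitive permutation group that does not contain the alternating group has order less than $50n^{\sqrt n}$ \cite{maroti}. Theorem~\ref{thm:main} gives $\kappa(G)=O(\sqrt n\log n)$ for all such groups. So among primitive groups of large degree, only the symmetric and alternating groups can force a CPwL pooling to read all its inputs.

For weighted graphs on $v\geq3$ nodes, the entries are the $\binom v2$ edge weights and $G\cong S_v$. Here $O(v\log v)$ edges suffice. At least $v/2$ are needed, by an adaptation of the proof in \cite{rd} that we give in Appendix~\ref{app:graphs}.

\section{Non-injectivity for cyclic shifts}\label{sec:cyclic}

We now let a finite abelian group $G$ of order $n\geq2$ act on itself, so that $(x\circ g)_a=x_{g+a}$. This covers periodic signals and periodic images. Write $G=G_1\times\dots\times G_s$, where the factors are nontrivial cyclic groups of prime power order. The number $s$ is determined by $G$, and for $\ZZ_n$ it equals $\omega(n)$.

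\begin{theorem}\label{thm:abelian}
With this notation, $s+1\leq\kpl(G)\leq12s+4$. In particular,
\[
\kpl(\ZZ_n)=\Theta(\omega(n))\qquad\text{and}\qquad\omega(n)+1\leq\kappa(\ZZ_n)\leq2\lceil\log_2n\rceil+2.
\]
\end{theorem}

When $n$ is a product of the first few primes, $\omega(n)\sim\ln n/\ln\ln n$. Polynomial pooling shows no such growth. Pebody \cite{pebody} proved that a function $\rho:\ZZ_n\to\{0,1,2,\dots\}$ is determined up to a shift by the sums $\sum_g\rho(g+a_1)\cdots\rho(g+a_j)$ with $j\leq6$. Labelling the values of two signals by distinct positive integers, and interpolating as in Theorem~\ref{thm:sharp}, gives $\kpoly(\ZZ_n)\leq6$.

For the lower bound we use Theorem 3.2 of Reshef and Dym \cite{rd}. It states that for $k<n$ and any finite partition of $\RR^k$ into convex polytopes, there are numbers $w_1>\dots>w_n$ in $(0,1)$ such that all points $(w_{i_1},\dots,w_{i_k})$ with $i_1<\dots<i_k$ lie in the interior of one polytope. Given finitely many PL functions on $\RR^k$, apply this to the partition cut out by their hyperplanes and all coordinate permutations of those hyperplanes. We obtain the following.

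\begin{lemma}[\cite{rd}]\label{lem:rd}
Let $f_1,\dots,f_J$ be PL functions on $\RR^k$, and let $n>k$. There are $w_1>\dots>w_n$ such that each $f_j$ is affine near every $k$-tuple of distinct numbers from this list, with a derivative that depends only on $j$ and on the relative order of the tuple.
\end{lemma}

We will place these numbers on $G$ so that the relative order of any $s$ entries is unaffected by shifts in one of the factors.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:abelian}]
Consider a PL pooling of arity $s$. Since $s<n$, we may regard each $f_j$ as a function of exactly $s$ entries, with positions $S_j\subseteq G$. Order each factor $G_i$ arbitrarily and order $G$ lexicographically. Let $x$ list the numbers from Lemma~\ref{lem:rd} along this order.

Fix $j$. Call $i\in[s]$ a \emph{branching index} if it is the first coordinate in which some two elements of $S_j$ differ. Group the elements of $S_j$ by their first $i$ coordinates. As $i$ goes from $0$ to $s$, the number of groups grows from $1$ to $s$, and it increases at every branching index. There are thus at most $s-1$ branching indices, and we can choose an index $i(j)$ that is not one of them.

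If $a,b\in S_j$ first differ in coordinate $i$, then so do $g+a$ and $g+b$, and their order depends only on $g_i$. The relative order of $(x_{g+a})_{a\in S_j}$ is therefore unchanged when an element of $G_{i(j)}$ is added to $g$. By Lemma~\ref{lem:rd}, the same holds for the derivative $A_j(g)$ of $f_j$ at this tuple.

Choose nonzero functions $u_i:G_i\to\RR$ with sum zero, and set $u_g=u_1(g_1)\cdots u_s(g_s)$. Then $u\neq0$, and $u$ sums to zero on every coset of every $G_i$. For small $\epsilon>0$,
\[
F(x+\epsilon u)-F(x)=\epsilon\sum_j\sum_{g\in G}A_j(g)\,(u_{g+a})_{a\in S_j}=0,
\]
because the inner sum vanishes on each coset of $G_{i(j)}$. For small $\epsilon$, the distinct vectors $x$ and $x+\epsilon u$ are both strictly decreasing along the lexicographic order. Neither is a permutation of the other, so $F$ is not injective.
\end{proof}

For the upper bound we replace a signal by its ranks, which are integers. We can then use the Galois symmetry of Fourier coefficients, as Radcliffe and Scott \cite{rs98} did for subsets of $\ZZ_n$. The next lemma adapts their argument and is proved in the appendix.

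\begin{lemma}\label{lem:galois}
Let $\rho:G\to\ZZ$ and $H=\{g:\rho\circ g=\rho\}$. There is a real polynomial $Q$ on $\RR^G$, of degree at most $3s$, with $Q(\rho\circ g)=\one[g\in H]$ for all $g\in G$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:abelian}]
Let $\rho_x(a)=\sum_b\one[x_b<x_a]$, and note that $\rho_{x\circ g}=\rho_x\circ g$. A monomial of degree $j$ in $\rho_x$ is a sum of PL functions, each depending on at most $2j$ entries of $x$. So, with $M$ ranging over monomials and $a$ over $G$, the functions
\[
\sum_gM(\rho_x\circ g)\quad(\deg M\leq6s+2),\qquad\qquad\sum_gx_{g+a}\,M(\rho_x\circ g)\quad(\deg M\leq3s)
\]
form a PL pooling of arity $12s+4$.

Suppose that they agree at $x$ and $y$, and take $Q$ and $H$ from Lemma~\ref{lem:galois} for $\rho_x$. Applying the first family to the polynomials $Q^2$ and $Q^2\,\|\cdot-\rho_x\|_2^2$ gives
\[
\sum_gQ(\rho_y\circ g)^2=|H|,\qquad\sum_gQ(\rho_y\circ g)^2\,\|\rho_y\circ g-\rho_x\|_2^2=0.
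\]
Hence $\rho_y\circ g=\rho_x$ for some $g$, and after shifting $y$ we may assume $\rho_y=\rho_x$. Applying the second family to $Q$ gives $\sum_{g\in H}x_{g+a}=\sum_{g\in H}y_{g+a}$. Entries of equal rank are equal, so this says that $|H|x_a=|H|y_a$ for all $a$.
\end{proof}

\section{Injectivity under zero padding}\label{sec:zero}

Fix a finite window $B\subset\ZZ^\ell$, and consider signals $x:\ZZ^\ell\to\RR^d$ that vanish outside $B$. We take $G=\ZZ^\ell$ in \eqref{eq:pooling}, acting by shifts, and require $f_j(0)=0$ so that the sum is finite. The distance $d_G$ is defined as before. Its minimum is always attained in a fixed finite set of shifts, since all shifts that separate the two windows give the same value.

\begin{theorem}\label{thm:zero}
For all $B$, $\ell$ and $d$, some $3$-ary CPwL pooling over $\ZZ^\ell$ is bi-Lipschitz on the signals supported in $B$. If $B$ contains four consecutive points of a lattice line, then no $2$-ary pooling is injective on these signals.
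\end{theorem}

Triple correlations are known to determine such signals \cite{yellott}, but they are polynomials and so are not bi-Lipschitz. We combine the method of Section~\ref{sec:general} with a familiar idea from set reconstruction (see \cite{rs99}): the two extreme points of a set fix its position, and a third point reads its contents. Here the extreme points must be chosen at the right scale.

\begin{proof}
On inputs in $\{0,1\}^2$, a function with $f(0,0)=0$ is a linear combination of its two variables and their product. So a $2$-ary pooling of the indicator of a set $A$ depends only on the numbers $|A\cap(A+g)|$. These agree for $\{0,1,3\}$ and its reflection $\{0,2,3\}$, which are not shifts of each other. This proves the second statement.

For the first statement, the proof of \eqref{eq:projections} applies with the finite set of shifts above, so let $d=1$. Define the CPwL function
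\[
\gamma(\xi,\eta)=\operatorname{sign}(\xi)\,\relu\big(\min\{|\xi|,\eta-|\xi|\}\big),
\]
and the countable family of $3$-ary poolings
\[
F_{a,b,\lambda}(x)=\sum_{c\in\ZZ^\ell}\gamma\big(x_c,\ \lambda\min\{|x_{c+a}|,|x_{c+b}|\}\big),\qquad a,b\in\ZZ^\ell,\quad\lambda\in\mathbb Q_{>0}.
\]
They are Lipschitz and positively homogeneous. Suppose that no finite subfamily is bi-Lipschitz. As in \eqref{eq:bad}, we obtain sequences $x,y$, supported in a fixed finite set, with $d_G(x,y)=\|x-y\|=1$ and $F_{a,b,\lambda}(x)-F_{a,b,\lambda}(y)\to0$ for all $a,b,\lambda$.

Pass to a subsequence on which $x-y\to u\neq0$ and the limits below exist in $[-\infty,\infty]$. For $z\in\{x,y\}$ we now put
\[
P(z)=\{c:\lim z_c\neq0\},\qquad V_c(z)=\{c':\lim|z_{c'}/z_c|>0\}\quad\text{for }c\in P(z).
\]
Let $I$ be the set of positions with an infinite limit, which is the same for $x$ and $y$. As in Lemma~\ref{lem:views}, the sets $V_c(z)$ are nested subsets of $P(z)$, and $V_c(z)=P(z)$ for $c\in P(z)\setminus I$.

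We have $\gamma(\xi,\eta)=\xi$ for $\eta\geq2|\xi|$ and $\gamma(\xi,\eta)=0$ for $\eta\leq|\xi|$, and always $|\gamma(\xi,\eta)|\leq|\xi|$. Hence, for a sufficiently large $\lambda$ and a sufficiently small $\mu$,
\begin{align}
F_{a,b,\lambda}(z)&=\sum_{c\in P(z)}z_c\,\one[c+a,\,c+b\in V_c(z)]+o(1),\label{eq:large}\\
F_{a,a,\mu}(z)&=\sum_{c\in P(z)}z_c\,\one\big[\,|z_{c+a}/z_c|\to\infty\,\big]+o(1).\label{eq:small}
\end{align}

Order $\ZZ^\ell$ lexicographically. This order is invariant under shifts, so if $\alpha+g$ and $\beta+g$ both lie in an interval $[\alpha,\beta]$, then $g=0$. Suppose that $P(x),P(y)\subseteq[\alpha,\beta]$ and $c\notin I$. In \eqref{eq:large} with $a=\alpha-c$ and $b=\beta-c$, only the term at $c$ can contribute. Therefore
\begin{equation}\label{eq:anchor}
\one[\alpha,\beta\in P(x)]\,\lim x_c=\one[\alpha,\beta\in P(y)]\,\lim y_c\qquad\text{for all }c\notin I.
\end{equation}

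\medskip
\noindent\textbf{When $I$ is empty.}
The limits of $x$ and $y$ are signals at distance one, so they are not both zero. After exchanging them if necessary, and shifting $y$ by a fixed vector, we may assume that $P(x)$ is nonempty and that its extreme points $\alpha\leq\beta$ satisfy $P(y)\subseteq[\alpha,\beta]$. The derivation of \eqref{eq:anchor} is unaffected by this shift. The left side of \eqref{eq:anchor} is nonzero at $c=\alpha$, so both indicators equal one. Then the two limits coincide, a contradiction.

\medskip
\noindent\textbf{When $I$ is nonempty.}
We first show that $P(x)$ and $P(y)$ have the same extreme points. Suppose that $\alpha=\min P(x)<\min P(y)$. Then $\alpha\notin I$. Take $a=\max I-\alpha$ in \eqref{eq:small}. A position $c$ can contribute only if $c+a\in I$, which forces $c\leq\alpha$. Thus $F_{a,a,\mu}(x)=x_\alpha+o(1)$ and $F_{a,a,\mu}(y)=o(1)$, a contradiction. Exchanging $x$ and $y$, or reversing the order, deals with the other cases.

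Now \eqref{eq:anchor} gives $u_c=0$ for all $c\notin I$. Hence $P(x)=P(y)$ and $x_c/y_c\to1$ on this set, so $V_c(x)=V_c(y)=:V_c$. Among the positions with $u_c\neq0$, choose $c$ with $V_c$ largest, and let $\alpha\leq\beta$ be the extreme points of $V_c$. Taking $a=\alpha-c$ and $b=\beta-c$ in \eqref{eq:large} gives
\[
\sum_{g:\,u_{c+g}\neq0}u_{c+g}\,\one[\alpha+g,\,\beta+g\in V_{c+g}]=0.
\]
In this sum $V_{c+g}\subseteq V_c\subseteq[\alpha,\beta]$, so only $g=0$ contributes. We conclude that $u_c=0$, a contradiction.
\end{proof}

\section{Conclusion, limitations and future work}\label{sec:future}

Injective CPwL pooling over $S_n$ must read all its inputs, but this can happen only for groups of exponential order. For every permutation group, arity $2\lceil\log_2|G|\rceil+2$ gives a bi-Lipschitz pooling, and this bound is attained at every order $2^t\geq2$. For shifts, three entries suffice under zero padding, while under circular padding the arity must grow with the number of prime factors of the length.

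We have not determined $\kappa(\ZZ_n)$ up to a constant factor. Our $O(\omega(n))$ construction uses discontinuous comparisons, and we do not know whether $\kappa(\ZZ_p)$ is bounded as $p$ ranges over the primes. A second limitation is that we control arity but not computational cost. Theorems~\ref{thm:main} and~\ref{thm:zero} select finitely many functions from explicit lists by compactness, and give no bound on their number or on the distortion. The entries read by one function may also be far apart. Quantitative versions would show whether these poolings can compete with max filters in practice.

\appendix

\section{Technical Appendix}

\subsection{Proof of Lemma~\ref{lem:halving}}

If the lemma fails, some nonzero $c:\mathcal V\to\RR$ is orthogonal to all the functions $\one[E\subseteq V]$ with $|E|\leq L$. It is then orthogonal to every product of at most $L$ factors of the form $\one[e\in V]$ or $1-\one[e\in V]$.

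If the support of $c$ has at least two members, choose an element $e$ that belongs to some but not all of them. Multiplying $c$ by one of the two factors for $e$ leaves a nonempty support of at most half the size. Since $|\mathcal V|<2^{L+1}$, at most $L$ such steps leave a single set. The product of the chosen factors is not orthogonal to $c$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:galois}}

For a character $\chi$ of $G$, let $\hat\rho(\chi)=\sum_a\overline{\chi(a)}\rho(a)$. Let $\Sigma$ be the set of characters with $\hat\rho(\chi)\neq0$, and let $\Gamma$ be the group it generates. The identity
\[
\sum_a\overline{\chi(a)}\,\rho(g+a)=\hat\rho(\chi)\,\chi(g)
\]
shows that for $\chi\in\Sigma$, the value $\chi(g)$ is a linear function of $\rho\circ g$. It also shows that $g\in H$ if and only if $\chi(g)=1$ for all $\chi\in\Gamma$. Hence
\[
\one[g\in H]=\frac1{|\Gamma|}\sum_{\chi\in\Gamma}\chi(g).
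\]
It now suffices to write every element of $\Gamma$ as a product of at most $3s$ elements of $\Sigma$, and to take the real part of the resulting polynomial.

First, at most $s$ elements of $\Sigma$ generate $\Gamma$. For each prime $p$, choose elements of $\Sigma$ whose images form a basis of the $\mathbb F_p$-vector space $\Gamma/\Gamma^p$. The quotient of $\Gamma$ by all chosen elements has no quotient of prime order, so it is trivial. The number chosen for $p$ is the $p$-rank of $\Gamma$, which is at most the $p$-rank of $G$. The $p$-ranks of $G$ sum to $s$.

Second, if $\chi\in\Sigma$, then $\Sigma$ contains every generator $\chi^j$ of $\langle\chi\rangle$. Indeed, $\rho$ is integer valued, so $\hat\rho(\chi^j)$ is a Galois conjugate of $\hat\rho(\chi)$.

Third, every element of $\ZZ_N$ is a sum of two or three generators. Modulo a power of an odd prime $p$, every $c$ is a sum $a+(c-a)$ of two units, by choosing $a\not\equiv0,c\pmod p$. Applying this to $c-1$ shows that $c$ is also a sum of three units. Modulo a power of two, an even $c$ equals $1+(c-1)$ and an odd $c$ equals $1+1+(c-2)$. The Chinese remainder theorem combines these representations.

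Every element of $\Gamma$ is thus a product of at most $s$ elements of groups $\langle\chi\rangle$ with $\chi\in\Sigma$, and each of these is a product of at most three elements of $\Sigma$. \qed

\subsection{The lower bound for weighted graphs}\label{app:graphs}

Suppose that each $f_j$ is PL and reads fewer than $v/2$ edges. Then it ignores all edges at some node. List the edges in lexicographic order, and let $x^{(i)}$ be the sublist of weights of the edges that avoid node $i$. Grouping the permutations by the image of the ignored node gives
\[
F(x)=\sum_{i=1}^v\hat f(x^{(i)})
\]
for a single PL function $\hat f$ of $\binom{v-1}2$ variables.

Take the list $w$ of $\binom v2$ numbers from Lemma~\ref{lem:rd} for $\hat f$. Every $w^{(i)}$ is decreasing, so $\hat f$ has the same derivative $A$ at all these points, and $F(w+u)-F(w)=A\sum_iu^{(i)}$ for small $u$. The condition $\sum_iu^{(i)}=0$ consists of $\binom{v-1}2$ linear equations in $\binom v2$ unknowns, so it has arbitrarily small nonzero solutions. For such a solution, $w$ and $w+u$ are distinct decreasing lists with the same image under $F$. \qed

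\end{document}
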